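\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,xcolor}
\usepackage[colorlinks=true,linkcolor=blue!45!black,citecolor=blue!45!black,urlcolor=blue!45!black]{hyperref}
\setlist{itemsep=3pt,topsep=5pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof that Retroactivity Is Not Free\\ under Continual Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the separation, due to Cohen et al.~(2026), between continual DP with and without {\em retroactivity}: over a horizon $T$, their \textsf{CappedCount} function can be tracked privately with error ${\rm polylog}(T)$, while an algorithm that is also retroactive must have error $\Omega(T^{1/18})$. The hard part is an $\Omega(N^{-1/4})$ lower bound for private query answering by mechanisms that forget past queries. We derive it from one integration-by-parts lemma and the orthogonality of Hadamard matrices. No decoding procedure or random-matrix estimate is needed.

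The lower bound for many-to-one analyst-privacy follows as well, now with a logarithmic factor fewer queries. We also simplify the algorithm in the positive result, and reduce its error from $O(\log^5T)$ to $O(\log^3T)$.
\end{abstract}

\section{Introduction}

A user who withdraws a record from a system may expect the system to behave, from then on, as though it had never seen that record. This is the goal of {\em machine unlearning}~\cite{CY15}. Kaplan et al.~\cite{KKMNS26} formalized it as {\em retroactivity}, after a notion from data structures~\cite{DIL07}, and studied it together with differential privacy (DP) under continual observation. For many problems they found that retroactivity adds essentially nothing to the error already forced by privacy, and they asked whether this is so for every problem.

Cohen, Dick, Kaplan, Kohen, Kulesza, Nissim, and Stemmer~\cite{CDK+26} showed that it is not. They exhibited a scalar function for which retroactivity raises the error from polylogarithmic to polynomial in the time horizon. Most of their proof is devoted to a lower bound for online query answering, which extends an attack of Dwork, Naor, and Vadhan~\cite{DNV12} on stateless mechanisms.

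We reprove both sides of this separation by simpler arguments, for the same function and with the same or better parameters. The negative result is proved from first principles. Apart from composition, the only result cited for the positive side is the standard guarantee of Private Multiplicative Weights (PMW) on a {\em static} dataset.

\subsection{The Model}

We work in the model of~\cite{CDK+26}. A stream consists of $T$ operations, where $T$ is public, applied to a database that starts out empty. An operation is an insertion, a deletion request, or a no-op. Inserting a record creates an {\em occurrence}, namely the record together with its insertion time. A deletion request names an occurrence, and is ignored if that occurrence is absent. We write $D_t$ for the set of occurrences present after time $t$, with $D_0=\emptyset$. Two streams are {\em neighbors} if one is obtained from the other by turning a single operation into a no-op. An algorithm $A$ outputs a real number $A_t$ after the $t$-th operation, before seeing the next one.

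For distributions or random variables, $P\approx_{a,b}P'$ means that $P(E)\le e^aP'(E)+b$ and $P'(E)\le e^aP(E)+b$ for all events $E$.

\begin{definition}[Continual DP~\cite{DNPR10,CSS11}]
We call $A$ \emph{continually $(\eps,\delta)$-DP} if $A_{1:T}(\mathbf u)\approx_{\eps,\delta}A_{1:T}(\mathbf u')$ whenever the streams $\mathbf u$ and $\mathbf u'$ are neighbors.
\end{definition}

\begin{definition}[Retroactivity~\cite{DIL07,KKMNS26,CDK+26}]
We call $A$ \emph{$(\rho,\eta)$-retroactive} if $A_{b:T}(\mathbf u)\approx_{\rho,\eta}A_{b:T}(\mathbf u')$ whenever $b\in[T]$ and $D_t(\mathbf u)=D_t(\mathbf u')$ for all $t\ge b$.
\end{definition}

All accuracy guarantees refer to an arbitrary stream fixed in advance. The {\em simultaneous error} of $A$ for a function $F$ is $\max_{t\le T}|A_t-F(D_t)|$.

\subsection{Our Results}

Let $d=\lfloor T^{1/3}\rfloor$. There are two kinds of records: points $x\in[d]$ and queries $Q\subseteq[d]$. Write $S_t$ for the multiset of points in $D_t$ and $c_Q(t)$ for the number of copies of $Q$ in $D_t$. The \textsf{CappedCount} function of~\cite{CDK+26} is
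\[
 \boxed{F(D_t)=\max_{Q\subseteq[d]}\frac{\min\{c_Q(t),\,|S_t\cap Q|\}}{\sqrt{1+|S_t|}},}
\]
where $|S_t\cap Q|$ counts a point as many times as it occurs. The separation consists of the following two statements.

\begin{theorem}[Positive result, informal]\label{intro:positive}
Under continual DP alone, \textsf{CappedCount} can be tracked with simultaneous error $O(\log^3T)$.
\end{theorem}

\begin{theorem}[Negative result, informal]\label{intro:negative}
Under continual DP and retroactivity, tracking \textsf{CappedCount} requires error $\Omega(T^{1/18})$, even if each output is allowed to be inaccurate with probability $1/3$.
\end{theorem}

Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:query} and Corollary~\ref{cor:analyst} below imply, respectively, Theorems~2.1, 3.1 and~3.2 and Corollary~1.9 of~\cite{CDK+26}.

\subsection{Technical overview}

\paragraph{Positive result.}
As in~\cite{CDK+26}, we track $|S_t|$ and the counts $c_Q(t)$ with noise, and evaluate the frequent queries with PMW. The difficulty is that the error must scale with the {\em current} size $|S_t|$, whereas the nodes of a binary tree over time may be much larger. The earlier proof handles this with the fully dynamic construction of Qiu and Yi~\cite{QY25}, in which every tree node has its own counter, epochs, and deletion trees. We instead sort the time steps by the noisy value of $|S_t|$, rounded to a power of two, and run one ordinary binary tree on each class. A tree then sees only databases of its own scale.

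\paragraph{Negative result.}
By inserting and then deleting copies of a query, one can use an algorithm for \textsf{CappedCount} to answer subset queries on a fixed $N$-row dataset. If the algorithm is retroactive, the resulting mechanism has the following property.

\begin{definition}[Prefix forgetting~\cite{CDK+26}]
For a query list $\mathbf Q=(Q_1,\dots,Q_k)$, let $\mathbf Q^{(b)}=(\bot,\dots,\bot,Q_{b+1},\dots,Q_k)$, where $\bot$ is a dummy query. An online mechanism $M$ is \emph{$(\rho,\eta)$-prefix forgetting} if $M_{b+1:k}(X,\mathbf Q)\approx_{\rho,\eta}M_{b+1:k}(X,\mathbf Q^{(b)})$ for all datasets $X$, all $\mathbf Q$, and all $b$.
\end{definition}

The task is to show that such a mechanism, if private, has normalized error $\Omega(N^{-1/4})$. We keep the plan of~\cite{CDK+26}. Rows are divided into groups and queries into blocks, and each block gives each row a sign. The signs of {\em core} rows are biased, and those of {\em hidden} rows are fair. An accurate mechanism must respond to the bias. A forgetful mechanism cannot tell the two kinds of rows apart, so it must respond to the hidden signs too, and this violates privacy.

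The earlier proof carries out this plan with three main lemmas. We avoid all three by changing the hard input and the statistic that is measured.
\begin{itemize}
 \item {\em No decoding.} Lemma~B.1 of~\cite{CDK+26} builds an error-tolerant code by the probabilistic method and recovers the group means from the answers. We do not recover anything. We keep one bit of each answer and apply a Hadamard transform to the bits of a block. A wildly wrong answer can only flip a bit.
 \item {\em No posterior computation.} Lemma~B.2 of~\cite{CDK+26} computes the posterior of a hidden sign under a truncated geometric prior. Its endpoints need separate treatment, and its parameter is tuned so that the endpoint loss and the decoding loss together stay below the signal. We use a uniform bias $\theta\in[-1,1]$ and the weight $1-\theta^2$. The weight vanishes at the endpoints, and we get an exact identity.
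 \item {\em No random-matrix bound.} Lemma~B.4 of~\cite{CDK+26} controls the correlation of a vector with the rows of a random sign matrix. But hidden signs need to be independent only {\em within} a block. Across blocks we let them follow a column of a Hadamard matrix, and the bound becomes Parseval's identity.
\end{itemize}

As in~\cite{CDK+26}, the argument applies also to {\em $(\rho,\eta)$ many-to-one analyst-privacy}~\cite{DNV12}. There every query is posed by some analyst, and the view of each analyst must stay $(\rho,\eta)$-close however the others change their queries.

\begin{corollary}[Many-to-one analyst-privacy]\label{cor:analyst}
Theorem~\ref{thm:query} remains true if prefix forgetting is replaced by $(\rho,1/N)$ many-to-one analyst-privacy, for a mechanism that supports at least $CN$ analysts.
\end{corollary}

\subsection{Additional Related Works}
Differentiating in a random bias and integrating by parts is the usual way to prove fingerprinting lemmas~\cite{SU15,DSS+15,BSU17}. Our Lemma~\ref{lem:fp} adapts that calculation to a sample with hidden rows, and adds a second-moment bound. Hadamard queries and Parseval's identity were used for reconstruction attacks by Dwork and Yekhanin~\cite{DY08}. Combining fingerprinting inside groups with reconstruction across groups is due to Bun, Ullman, and Vadhan~\cite{BUV14}. Lyu and Talwar~\cite{LT24} replaced that combination by a direct correlation analysis for ordinary query release, which is close in spirit to our removal of the decoder. The positive result uses the binary-tree technique~\cite{DNPR10,CSS11} and truncated Laplace noise~\cite{GDGK20}. It also keeps the device of padding each static dataset to a privately chosen capacity from~\cite[Appendix~A]{CDK+26}, which follows~\cite{QY25}.

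\section{The Positive Result for Continual-DP}

The formal version of Theorem~\ref{intro:positive} is as follows. Like~\cite[Theorem~2.1]{CDK+26}, it makes no claim about running time; for brevity our algorithm enumerates all subsets of $[d]$.

\begin{theorem}[Continual DP alone]\label{thm:upper}
If $T$ is large enough, then some continually $(1,T^{-100})$-DP algorithm has simultaneous error $O(\log^3T)$ for \textsf{CappedCount} with probability at least $1-T^{-100}$.
\end{theorem}

We use static PMW in the following form.

\begin{lemma}[{PMW~\cite{HR10}; see \cite[Section~4.2, Theorem~4.15]{DR14}}]\label{lem:pmw}
Let $\eps,\delta,\beta\in(0,1)$, and suppose that $n$, $k$, $|U|$, $1/\eps$, $1/\delta$ and $1/\beta$ are at most $T^{O(1)}$. There is a mechanism that holds a multiset $X$ of $n$ elements of $U$, answers up to $k$ online queries $Q\subseteq U$, and is $(\eps,\delta)$-DP under replacement of one element. With probability at least $1-\beta$, every answer is within $O(\sqrt{n/\eps}\,\log T)$ of $|X\cap Q|$.
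\end{lemma}

A binary tree can be built on any increasing list of times $t_1<t_2<\cdots$ in $[T]$. Put $t_0=0$ and $\ell=\lfloor\log_2T\rfloor+1$. For $v\ge1$, let $v'$ be $v$ minus the largest power of two dividing $v$. At time $t_v$ the tree creates two {\em pieces}: the arrivals $D_{t_v}\setminus D_{t_{v'}}$ and the departures $D_{t_{v'}}\setminus D_{t_v}$.

\begin{observation}\label{obs:tree}
For every list of times:
\begin{enumerate}
 \item $D_{t_v}$ is a signed sum of at most $2\ell$ pieces created by time $t_v$. The choice of pieces and signs depends only on $v$.
 \item On neighboring streams at most $4\ell$ pieces differ, each by one occurrence.
\end{enumerate}
\end{observation}

\begin{proof}
For the first item, telescope along $v,v',v'',\dots,0$. For the second, note that neighboring streams disagree about the presence of at most one occurrence. It belongs to the arrivals of $v$ only if it is inserted during $(t_{v'},t_v]$, and to the departures of $v$ only if it is removed during that interval. Intervals with the same value of $v-v'$ are disjoint, and there are at most $\ell$ such values. So in each of the two streams the occurrence lies in at most $2\ell$ pieces.
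\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\delta=T^{-102}$, $\tau=1+8\ell\ln(1/\delta)$, and $h=2\ell\tau=O(\log^3T)$. At time $t$ the algorithm does the following.
\begin{enumerate}
 \item\label{step:count} Advance a tree on the list of all times. For each new piece, add independent noise to its number of points and to its number of copies of every $Q\subseteq[d]$. The noise has density proportional to $e^{-|z|/(8\ell)}$ on $[-\tau,\tau]$. Signed sums of these values estimate $|S_t|$ and every $c_Q(t)$ to within $h$. Shift the estimates by $\pm h$, so that on every execution
 \[
  |S_t|\le\widehat m(t)\le|S_t|+2h,\qquad c_Q(t)-2h\le\widehat c_Q(t)\le c_Q(t).
 \]
 Let $R_t=\{Q:\widehat c_Q(t)>0\}$. All these queries are present, so $|R_t|\le T$.
 \item Let the {\em scale} $n_t$ be the least power of two that is at least $1+\widehat m(t)$. Every scale has its own list of times and its own tree; append $t$ to the list of $n_t$. For each of the two new pieces, form a multiset of exactly $n_t$ elements from its points, dropping the newest points or padding with a symbol $\star$ as needed. Start an independent PMW instance on this multiset, with $\eps=1/(16\ell^2)$, $\beta=\delta$, and $k=T^2$.
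 \item For every $Q\in R_t$, estimate $|S_t\cap Q|$ by the signed sum $\widehat a_Q(t)$ of the PMW answers on the pieces that represent $D_t$ in the tree of $n_t$. Let $\widehat f_t$ be the maximum of $0$ and the values $\min\{\widehat c_Q(t),\widehat a_Q(t)\}$ for $Q\in R_t$. Output $\widehat f_t/\sqrt{1+\widehat m(t)}$.
\end{enumerate}

\paragraph{Privacy.}
Shifting the noise by one changes its density by a factor of at most $e^{1/(8\ell)}$, except on a unit interval at the end of the support. That interval has mass at most $e^{-(\tau-1)/(8\ell)}=\delta$. By Observation~\ref{obs:tree}, neighboring streams differ in at most $4\ell$ of the counts, each by one. So the full transcript of Step~\ref{step:count} is $(1/2,4\ell\delta)$-DP.

Step~\ref{step:count} never uses a PMW answer. Fix any possible value of its transcript. This fixes the lists of times and the queries sent to every PMW instance. There are at most $2\ell$ scales, so at most $8\ell^2$ instances get different inputs on neighboring streams, and these inputs differ by one replacement. The PMW answers are thus jointly $(1/2,8\ell^2\delta)$-DP. Composing the two stages gives $(1,T^{-100})$-DP.

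\paragraph{Utility.}
There are $2T$ instances, so all are accurate with probability at least $1-T^{-100}$; assume that they are. Every time $s$ in the list of scale $n$ has $|S_s|\le n$, so no point is ever dropped. Hence $\widehat a_Q(t)$ has error $2\ell\cdot O(\sqrt{n_t}\,\ell\log T)$ for $Q\in R_t$, while $c_Q(t)\le2h$ for $Q\notin R_t$. It follows that $\widehat f_t$ is within $O(\sqrt{n_t}\log^3T)$ of $f_t=\max_Q\min\{c_Q(t),|S_t\cap Q|\}$.

Put $a=\sqrt{1+|S_t|}$ and $b=\sqrt{1+\widehat m(t)}$. Then $n_t\le2b^2$, $f_t\le ab$, and $0\le b-a\le\sqrt{2h}$, so
\[
 \left|\frac{\widehat f_t}{b}-\frac{f_t}{a}\right|
 \le\frac{|\widehat f_t-f_t|}{b}+\frac{f_t}{ab}\,(b-a)=O(\log^3T).\qedhere
\]
\end{proof}

\section{The Negative Result for Continual-DP and Retroactivity}

We turn to the formal version of Theorem~\ref{intro:negative}.

\begin{theorem}[Continual DP and retroactivity]\label{thm:lower}
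Let $T$ be large enough, and let $A$ be continually $(1,1/T)$-DP and $(1,1/T)$-retroactive. If $\Prb[|A_t-F(D_t)|\le\Delta]\ge2/3$ for every stream and every time $t$, then $\Delta=\Omega(T^{1/18})$.
\end{theorem}

The proof goes through online query answering. Here a mechanism $M$ holds a dataset $X\in U^N$ and answers $k$ queries $Q_j\subseteq U$, each before seeing the next. It is $(\eps,\delta)$-DP if, for every fixed query list, its transcripts on datasets differing in one row are $(\eps,\delta)$-close. It is {\em $\alpha$-accurate} if, for every fixed dataset, query list, and position $j$, the answer $M_j$ is within $\alpha$ of $|X\cap Q_j|/N$ with probability at least $2/3$.

\begin{theorem}[Prefix-forgetting lower bound]\label{thm:query}
For all constants $\eps,\rho\ge0$ there are $C,c>0$ with the following property. If $N$ is large enough and $|U|,k\ge CN^{3/2}$, then every $\alpha$-accurate mechanism that is $(\eps,1/N)$-DP and $(\rho,1/N)$-prefix forgetting has $\alpha\ge cN^{-1/4}$.
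\end{theorem}

The proof of Theorem~\ref{thm:query} is in Appendix~\ref{app:query}. The reduction below is that of~\cite{CDK+26}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $C$ from Theorem~\ref{thm:query} with $(\eps,\rho)=(2,1)$. Let $U=[d]$, $k=d$, and $N=\lfloor(d/C)^{2/3}\rfloor=\Theta(T^{2/9})$. On a dataset $X\in U^N$, the mechanism $M$ runs $A$ as follows.
\begin{enumerate}
 \item Insert the $N$ rows of $X$ as points.
 \item On a query $Q$, insert $N$ copies of $Q$, record the current output $y$ of $A$, delete the $N$ copies, and answer $y\sqrt{N+1}/N$. On the dummy $\bot$, perform $2N$ no-ops and answer $0$.
\end{enumerate}
This takes $N+2Nk=O(T^{5/9})\le T$ steps, and the rest of the stream consists of no-ops.

\paragraph{Privacy.}
Changing a row of $X$ changes one insertion, which takes two neighboring steps through a no-op. So $M$ is $(2,(1+e)/T)$-DP, and $(1+e)/T\le1/N$.

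\paragraph{Prefix forgetting.}
The streams generated by $\mathbf Q$ and $\mathbf Q^{(b)}$ have equal databases from time $N+2Nb$ onward. By retroactivity, $M$ is $(1,1/T)$-prefix forgetting.

\paragraph{Utility.}
At the moment $y$ is recorded, $F$ equals $|X\cap Q|/\sqrt{N+1}$. So $M$ is $\alpha$-accurate for $\alpha=\Delta\sqrt{N+1}/N$, and Theorem~\ref{thm:query} yields $\Delta=\Omega(N^{1/4})=\Omega(T^{1/18})$.
\end{proof}

\paragraph*{AI Disclosure.}
This paper, including its proofs, was written by Claude (Anthropic).

\begin{thebibliography}{KKMNS26}\small

\bibitem[BSU17]{BSU17} Mark Bun, Thomas Steinke, and Jonathan Ullman. Make up your mind: The price of online queries in differential privacy. In {\em SODA}, 2017. arXiv:1604.04618.

\bibitem[BUV14]{BUV14} Mark Bun, Jonathan Ullman, and Salil Vadhan. Fingerprinting codes and the price of approximate differential privacy. In {\em STOC}, 2014. arXiv:1311.3158.

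\bibitem[CY15]{CY15} Yinzhi Cao and Junfeng Yang. Towards making systems forget with machine unlearning. In {\em IEEE S\&P}, pages 463--480, 2015.

\bibitem[CSS11]{CSS11} T.-H. Hubert Chan, Elaine Shi, and Dawn Song. Private and continual release of statistics. {\em ACM Transactions on Information and System Security}, 14(3), 2011.

\bibitem[CDK$^+$26]{CDK+26} Edith Cohen, Travis Dick, Haim Kaplan, Refael Kohen, Alex Kulesza, Kobbi Nissim, and Uri Stemmer. Continual differential privacy versus retroactivity. arXiv:2611.39725, 2026.

\bibitem[DIL07]{DIL07} Erik D. Demaine, John Iacono, and Stefan Langerman. Retroactive data structures. {\em ACM Transactions on Algorithms}, 3(2), 2007.

\bibitem[DNPR10]{DNPR10} Cynthia Dwork, Moni Naor, Toniann Pitassi, and Guy N. Rothblum. Differential privacy under continual observation. In {\em STOC}, pages 715--724, 2010.

\bibitem[DNV12]{DNV12} Cynthia Dwork, Moni Naor, and Salil Vadhan. The privacy of the analyst and the power of the state. In {\em FOCS}, pages 400--409, 2012.

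\bibitem[DR14]{DR14} Cynthia Dwork and Aaron Roth. The algorithmic foundations of differential privacy. {\em Foundations and Trends in Theoretical Computer Science}, 9(3--4):211--407, 2014.

\bibitem[DSS$^+$15]{DSS+15} Cynthia Dwork, Adam Smith, Thomas Steinke, Jonathan Ullman, and Salil Vadhan. Robust traceability from trace amounts. In {\em FOCS}, 2015.

\bibitem[DY08]{DY08} Cynthia Dwork and Sergey Yekhanin. New efficient attacks on statistical disclosure control mechanisms. In {\em CRYPTO}, 2008.

\bibitem[GDGK20]{GDGK20} Quan Geng, Wei Ding, Ruiqi Guo, and Sanjiv Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. In {\em AISTATS}, 2020.

\bibitem[HR10]{HR10} Moritz Hardt and Guy N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In {\em FOCS}, pages 61--70, 2010.

\bibitem[KKMNS26]{KKMNS26} Haim Kaplan, Refael Kohen, Yishay Mansour, Kobbi Nissim, and Uri Stemmer. Machine unlearning as private retroactive algorithms. arXiv:2609.05329, 2026.

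\bibitem[LT24]{LT24} Xin Lyu and Kunal Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.

\bibitem[QY25]{QY25} Yuan Qiu and Ke Yi. Differential privacy on fully dynamic streams. In {\em NeurIPS}, 2025.

\bibitem[SU15]{SU15} Thomas Steinke and Jonathan Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In {\em COLT}, 2015. arXiv:1410.1228.

\end{thebibliography}

\appendix
\section{Proof of the prefix-forgetting lower bound}
\label{app:query}

This appendix proves Theorem~\ref{thm:query} and Corollary~\ref{cor:analyst}. Privacy and prefix forgetting are both used through one inequality, obtained by integrating the probability of $\{f>z\}$ over $z\in[0,\Lambda]$:
\begin{equation}
 P\approx_{a,b}P'\ \text{ and }\ 0\le f\le\Lambda
 \qquad\Longrightarrow\qquad
 \E_Pf\le e^a\,\E_{P'}f+b\Lambda.
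 \label{eq:transfer}
\end{equation}

\paragraph{Roadmap.}
Section~\ref{sec:fp} writes twice a random bias as a difference $2\theta=W-Z$. Here $W$ is a weighted sum of hidden signs, and $Z$ cannot be predicted from the signs alone. Section~\ref{sec:input} builds the hard input from this experiment. Section~\ref{sec:three} shows that the answers correlate with $\theta$ (by accuracy), but barely with $Z$ (by forgetting) and barely with $W$ (by privacy).

\subsection{A fingerprinting lemma with hidden rows}
\label{sec:fp}

\begin{lemma}\label{lem:fp}
Choose $\theta\in[-1,1]$ and $J\subseteq[m]$ uniformly and independently. Given these, let $s\in\{-1,1\}^m$ have independent coordinates, with mean $0$ on $J$ and mean $\theta$ outside $J$. Put
\[
 W=(1-\theta^2)\sum_{a\in J}s_a,\qquad Z=W-2\theta.
\]
Then $\E[Z\mid s]=0$ and $\E[Z^2\mid s]\le m+4$ for every value of $s$.
\end{lemma}

\begin{proof}
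Fix $u\in\{-1,1\}^m$, and let primes denote derivatives in $\theta$. Given $\theta$, the pairs $(\one_{a\in J},s_a)$ are independent, and
\[
 p_a:=\Prb[s_a=u_a\mid\theta]=\frac12+\frac{\theta u_a}4,\qquad
 \E[\one_{a\in J}\,s_a\,\one_{s_a=u_a}\mid\theta]=\frac{u_a}4=p_a'.
\]
Let $L=\prod_ap_a=\Prb[s=u\mid\theta]$ and $B=\sum_{a\in J}s_a$. Note that $B^2-|J|$ is the sum of $s_as_b$ over ordered pairs of distinct $a,b\in J$. Since $p_a''=0$, the product rule gives
\[
 \E[B\,\one_{s=u}\mid\theta]=L',\qquad \E[(B^2-|J|)\,\one_{s=u}\mid\theta]=L''.
\]
With $w=1-\theta^2$ we have $Z=wB+w'$. Using $|J|\le m$, we obtain
\begin{align*}
 \E[Z\,\one_{s=u}\mid\theta]&=wL'+w'L=(wL)',\\
 \E[Z^2\,\one_{s=u}\mid\theta]&\le w^2(L''+mL)+2ww'L'+(w')^2L\le(w^2L')'+(m+4)L.
\end{align*}
Now average over $\theta$. Both $(wL)'$ and $(w^2L')'$ integrate to zero, because $w(\pm1)=0$, and $L$ averages to $\Prb[s=u]$.
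\end{proof}

\subsection{The hard input}
\label{sec:input}

Fix a constant $\lambda\in\{\frac12,\frac14,\frac18,\dots\}$ such that $e^\rho\sqrt\lambda+e^\eps\lambda\le1/9$. Let $g$ be the largest power of two with $\lambda g^2\le N$, and set
\[
 m=\lambda g,\qquad K=g^2,\qquad\text{so that}\qquad gm\le N<4gm.
\]
For large $N$, both $m$ and $K$ are powers of two. Let $H\in\{-1,1\}^{g\times g}$ and $G\in\{-1,1\}^{K\times K}$ be Hadamard matrices, that is, $HH^{\top}=gI$ and $GG^{\top}=KI$. Partition $[K]$ into cells $V_1,\dots,V_m$ of size $K/m$.

There will be $g$ groups of $m$ rows each, and $K$ blocks of $g$ queries each, over the universe $([g]\times[K])\cup\{\star\}$. Take $C=2\lambda^{-3/2}$, so that $g^3+1\le CN^{3/2}$. Then this universe embeds in $U$ and the $g^3$ queries fit in the horizon; we fill later positions with empty queries. Throughout, $i\in[g]$ is a group, $a\in[m]$ a row in a group, $j\in[K]$ a block, and $r\in[g]$ a query in a block. The input is sampled as follows, with fresh randomness for every draw.
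\begin{enumerate}
 \item Draw each $x_{ia}$ uniformly from $V_a$. The dataset $X$ consists of the $gm$ rows $(i,x_{ia})$ and $N-gm$ copies of $\star$.
 \item Draw uniform sets $J_i\subseteq[m]$ and uniform biases $\theta_{ij}\in[-1,1]$. Row $a$ of group $i$ is {\em hidden} if $a\in J_i$, and is a {\em core} row otherwise.
 \item For a core row, draw for every $j$ a sign $s_{ija}$ with mean $\theta_{ij}$. For a hidden row, draw a single fair sign $\sigma_{ia}$ and put $s_{ija}=\sigma_{ia}G_{j,x_{ia}}$ for all $j$.
 \item The $r$-th query of block $j$ is $Q_{jr}=\{(i,v):q_{jr}(i,v)=1\}$, where
 \[
  q_{jr}(i,v)=H_{ri}\,s_{ija}\,G_{j,x_{ia}}\,G_{jv}\qquad\text{for }v\in V_a.
 \]
\end{enumerate}
Write $s_{ij}=(s_{ija})_{a\in[m]}$. Three properties can be read off the construction.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
 \item\label{p:value} On the data, $q_{jr}(i,x_{ia})=H_{ri}s_{ija}$. Hence $|X\cap Q_{jr}|=\frac12\bigl(gm+\sum_{i,a}H_{ri}s_{ija}\bigr)$.
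 \item\label{p:block} Fix $j$ and condition on $X$. The triples $(\theta_{ij},J_i,s_{ij})$, $i\in[g]$, are independent, and each is distributed as in Lemma~\ref{lem:fp}. The queries of block $j$ are determined by $s_{1j},\dots,s_{gj}$.
 \item\label{p:hidden} On the cell of a hidden row, $q_{jr}(i,v)=H_{ri}\sigma_{ia}G_{jv}$. So when all other draws are fixed, the query list does not depend on the value $x_{ia}$ of that row.
\end{enumerate}

\subsection{Three bounds on the correlation}
\label{sec:three}

Run a mechanism as in Theorem~\ref{thm:query} on this input. Let $y_{jr}=1$ if its answer to $Q_{jr}$ is at least $gm/(2N)$, and $y_{jr}=-1$ otherwise. Define
\begin{equation}
 Y_{ij}=\frac1{\sqrt g}\sum_rH_{ri}\,y_{jr},
 \qquad\text{so that}\qquad
 \sum_iY_{ij}^2=\sum_ry_{jr}^2=g
 \label{eq:norm}
\end{equation}
for every block and every transcript. For a random $g\times K$ array $\xi$, let
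\[
 \Gamma(\xi)=\frac1{gK}\,\E\sum_{i,j}Y_{ij}\,\xi_{ij},
\]
where the expectation is over the input and the coins of the mechanism. Form $W_{ij}$ and $Z_{ij}$ from $(\theta_{ij},J_i,s_{ij})$ as in Lemma~\ref{lem:fp}. Then
\begin{equation}
 \Gamma(2\theta)=\Gamma(W)-\Gamma(Z),
 \label{eq:split}
\end{equation}
and we bound the three terms in turn.

\paragraph{Using accuracy.}
Fix a query $(j,r)$, and write $y=y_{jr}$, $t=\sum_{i,a}H_{ri}s_{ija}$, and $z=\sum_iH_{ri}\theta_{ij}$. By the definition of $Y$, the quantity $\Gamma(2\theta)$ is the average of $2\,\E[yz]/\sqrt g$ over all queries.

If $|t|>2\alpha N$, then by \ref{p:value} an accurate answer makes $y$ the sign of $t$, so $\E_{\rm coins}[yt]\ge|t|/3$. Otherwise $yt\ge-|t|\ge|t|/3-3\alpha N$. Therefore $\E[yt]\ge\E|t|/3-3\alpha N$.

Given the biases, the $gm$ signs $s_{ija}$ of block $j$ are independent with means $\theta_{ij}/2$. So $t$ has conditional mean $mz/2$ and conditional variance at most $gm$, which gives $\E|t|\ge\frac m2\E|z|$ and $\E|t-mz/2|\le\sqrt{gm}$. Also, $\E z^2=g/3$ and $\E z^4=g/5+g(g-1)/3\le g^2/3$, so H\"older's inequality gives $\E|z|\ge(\E z^2)^{3/2}/(\E z^4)^{1/2}\ge\sqrt g/3$. Altogether,
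\[
 \frac m2\,\E[yz]\ \ge\ \E[yt]-\sqrt{gm}\ \ge\ \frac{m\sqrt g}{18}-3\alpha N-\sqrt{gm}.
\]
Multiplying by $4/(m\sqrt g)$ and using $N<4gm$, we get
\begin{equation}
 \Gamma(2\theta)\ge\frac29-48\,\alpha\sqrt g-\frac4{\sqrt m}.
 \label{eq:accuracy}
\end{equation}

\paragraph{Using prefix forgetting.}
Fix $j$. Define $Y'_{ij}$ like $Y_{ij}$, but from an execution in which all queries before block $j$ are replaced by $\bot$. The mechanism is online, so by \ref{p:block} the values $Y'_{ij}$ are determined by $X$, the signs $s_{1j},\dots,s_{gj}$, and the coins. Condition on these. By \ref{p:block} and Lemma~\ref{lem:fp}, the variables $Z_{1j},\dots,Z_{gj}$ are then independent, with mean zero and variance at most $m+4$. Together with~\eqref{eq:norm}, this shows that
\[
 \E\Bigl(\sum_iY'_{ij}Z_{ij}\Bigr)^2\le g(m+4).
\]
Next, fix all the draws of Section~\ref{sec:input} instead. Now the $Z_{ij}$ are constants of magnitude at most $m+2$, so $|\sum_iY_{ij}Z_{ij}|\le g(m+2)$ on every transcript, by~\eqref{eq:norm}. Prefix forgetting gives $(Y_{ij})_i\approx_{\rho,1/N}(Y'_{ij})_i$. Applying~\eqref{eq:transfer} and averaging over the draws,
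\[
 \E\Bigl|\sum_iY_{ij}Z_{ij}\Bigr|\le e^\rho\sqrt{g(m+4)}+\frac{g(m+2)}N.
\]
This holds for every $j$, and so
\begin{equation}
 |\Gamma(Z)|\le e^\rho\sqrt{\frac{m+4}g}+\frac{m+2}N.
 \label{eq:forgetting}
\end{equation}

\paragraph{Using privacy.}
Give each point $(i,v)\in[g]\times[K]$ the score
\[
 \phi(i,v)=\frac1K\sum_jG_{jv}\,(1-\theta_{ij}^2)\,Y_{ij}.
\]
Hidden rows have $s_{ija}=\sigma_{ia}G_{j,x_{ia}}$, and hence
\begin{equation}
 \Gamma(W)=\frac1g\,\E\sum_i\sum_{a\in J_i}\sigma_{ia}\,\phi(i,x_{ia}).
 \label{eq:score}
\end{equation}
By $GG^\top=KI$ and~\eqref{eq:norm}, every transcript satisfies $\sum_{i,v}\phi(i,v)^2\le\frac1K\sum_{i,j}Y_{ij}^2=g$. In particular $|\phi|\le\sqrt g$, and Cauchy--Schwarz gives $\sum_{i,v}|\phi(i,v)|\le\sqrt{gK\cdot g}=K$.

Condition on $J_1,\dots,J_g$ in the next three displays. Take a hidden row $(i,a)$, and for the moment fix every draw other than $x_{ia}$. Then $x_{ia}$ is still uniform in $V_a$, the query list is fixed by \ref{p:hidden}, and each $\phi(i,v)$ is a fixed function of the transcript. Privacy and~\eqref{eq:transfer} give, for all $v,v'\in V_a$,
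\[
 \E\bigl[|\phi(i,v)|\bigm|x_{ia}=v\bigr]\le e^\eps\,\E\bigl[|\phi(i,v)|\bigm|x_{ia}=v'\bigr]+\frac{\sqrt g}N.
\]
Averaging over independent uniform $v,v'\in V_a$, and then over the other draws,
\[
 \E|\phi(i,x_{ia})|\le e^\eps\,\frac mK\sum_{v\in V_a}\E|\phi(i,v)|+\frac{\sqrt g}N.
\]
There are at most $N$ hidden rows, and their sets $\{i\}\times V_a$ are disjoint. Therefore
\[
 \sum_i\sum_{a\in J_i}\E|\phi(i,x_{ia})|\le e^\eps\,\frac mK\,\E\sum_{i,v}|\phi(i,v)|+\sqrt g\le e^\eps m+\sqrt g.
\]
Averaging over $J_1,\dots,J_g$ and substituting in~\eqref{eq:score}, we conclude that
\begin{equation}
 \Gamma(W)\le e^\eps\,\frac mg+\frac1{\sqrt g}.
 \label{eq:privacy}
\end{equation}

\subsection{Combining the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Substitute \eqref{eq:accuracy}, \eqref{eq:forgetting} and~\eqref{eq:privacy} in~\eqref{eq:split}. Since $m/g=\lambda$ and $m,g=\Theta(\sqrt N)$, as $N\to\infty$ we have
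\[
 \frac29-48\,\alpha\sqrt g\ \le\ e^\rho\sqrt\lambda+e^\eps\lambda+o(1)\ \le\ \frac19+o(1).
\]
For large $N$ this gives $\alpha\ge1/(500\sqrt g)\ge\lambda^{1/4}N^{-1/4}/500$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:analyst}]
Let analyst $j$ pose block $j$, and let one more analyst pose the trailing empty queries. This takes $K+1\le CN$ analysts. Prefix forgetting was used only to prove~\eqref{eq:forgetting}. In that proof, let $Y'_{ij}$ come instead from the execution in which analysts $1,\dots,j-1$ ask only empty queries. These values are again determined by $X$, the signs of block $j$, and the coins. Analyst-privacy gives $(Y_{ij})_i\approx_{\rho,1/N}(Y'_{ij})_i$, since both vectors are computed from the view of analyst $j$. So~\eqref{eq:forgetting} still holds, and with it the bound on $\alpha$.
\end{proof}

\end{document}
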